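# Capacity of Linear Readouts from Representations of Non-compact Groups: How Many Objects can be Classified When the Views Cannot be Averaged?

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant representations are increasingly built around non-compact groups, such as scalings, rigid motions and Lorentz transformations. For compact groups, Farrell, Bordelon, Trivedi and Pehlevan showed that the fraction of linearly separable dichotomies of orbits is Cover's function of the dimension of the fixed subspace. Without compactness this formula can err in either direction. We find its replacement, in which invariant convex cones take the role of fixed vectors. For Gaussian data we give the exact expected fraction for every continuous finite-dimensional representation of a Lie group with finitely many components, and for every completely reducible representation of any group. For algebraic or completely reducible representations we also determine the VC dimension, which gives a Cover-type bound for all data. Both results contain the compact case. As an example, $n$ Lorentz four-vectors fix no direction, yet can classify about $n/2$ random objects in every reference frame.

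## 1 Introduction

A classifier should assign the same category to every view of an object. Equivariant representations make this demand tractable by letting the group of views act linearly on features (Cohen & Welling, 2016). Many groups now used in this way are not compact. Objects can be moved arbitrarily far or magnified arbitrarily much, and particle collisions can be observed at arbitrarily large boosts (Bogatskiy et al., 2020; Finzi et al., 2021).

One measure of the expressivity of a representation is the fraction of binary labelings, or **dichotomies**, of $P$ objects that a linear readout realizes on all views at once. Farrell et al. (2022) computed it for compact groups by replacing each orbit with its centroid. For a non-compact group the centroid generally does not exist, and the answer itself changes. For instance, the sign of the time coordinate separates future-pointing from past-pointing four-vectors in every frame, although no nonzero linear function of a four-vector is invariant.

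This paper makes the following contributions:

- We reduce the separation of orbits to a problem about invariant cones in irreducible quotients, and derive an exact function counting formula (Theorem 1).
- We show that the VC dimension is the largest number of cone-preserving irreducible summands in a subquotient (Theorem 2). This includes groups with translations, whose representations need not split into irreducibles.
- We compute the capacity of several equivariant layers. We also show that both theorems become false if their hypotheses on the representation are dropped.

### 1.1 Related works

Two bodies of work bear on ours. The first grows out of Cover (1965). The closest result is that of Farrell et al. (2022), and we know of no extension of it beyond compact groups. Other work treats randomly embedded or correlated manifolds (Chung et al., 2018; Wakhloo et al., 2023), low-dimensional data (Häberle & Bölcskei, 2026), and nonlinear invariant networks (Petersen & Sepliarskaia, 2022; Dirksen et al., 2026). Conic integral geometry is an established tool for random feasibility problems (Amelunxen et al., 2014), and Slatton et al. (2026) apply it to manifold capacity.

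The second concerns groups that preserve cones. Lemma 1 below is known from Vinberg (1980) and Benoist (2000), and Lemma 2 uses classical arguments of the same kind. For translation groups, the number in Theorem 2 is the module version of the Dilworth number of Watanabe (1987). The proof of that theorem borrows three ideas: expected signatures of Brownian motion (Lyons & Victoir, 2004), rescaling a matrix with prescribed signs (Forster, 2002), and assignment duality for degrees of determinants (Murota, 1995).

## 2 Problem formulation

Let $\pi:G\to GL(V)$ be a representation on $V=\mathbb R^N$, and write $gv$ for $\pi(g)v$. Objects are given by anchors $r^1,\dots,r^P\in V$, whose orbits are called **$\pi$-manifolds**. A dichotomy $y\in\{\pm1\}^P$ is **separable** if some $w\in V^*$ satisfies
$$y^\mu w(gr^\mu)>0\qquad\text{for all } g\in G,\ \mu\in[P].$$
The anchors are **shattered** if every dichotomy is separable. The VC dimension $N_{VC}^\pi$ is the largest number of anchors that can be shattered. We write $Y$ for the span of the $P$ orbits.

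We call $\pi$ **admissible** if at least one of the following holds:

1. $\pi$ is completely reducible, that is, a direct sum of irreducible representations (irreps). The group may be arbitrary.
2. $G$ is a Lie group with finitely many components and $\pi$ is continuous.

Admissibility passes to duals and to **subquotients**, the representations $Z/Z'$ with $Z'\subseteq Z\subseteq V$ invariant.

All cones are closed and convex. A cone $C$ is pointed if $C\cap-C=\{0\}$. Its dual $C^*$ consists of the functionals that are nonnegative on $C$. We call an irrep **positive** if it preserves a nonzero pointed cone. Examples are the trivial irrep, a feature multiplied by a power of a positive scale factor, and the four-vectors with their light cone.

For any representation, let $A$ be the algebra spanned by its matrices. Fix a finite set $S\subseteq G$ whose matrices span $A$, and let $a$ be the sum of these matrices. This element will substitute for the group average, because
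$$\phi(a)>0\quad\text{for every nonzero }\phi\in A^*\text{ that is nonnegative on }\pi(G).\tag{1}$$

## 3 Perceptron Capacity of Manifolds Generated by Non-compact Groups

We first reduce separability to a statement about cones, and then count dichotomies. The standard results we use are stated in Appendix A.1 as (F1)–(F5).

### 3.1 Separability of $\pi$-manifolds

Let $C$ be a nonzero pointed invariant cone in a representation $X$, and suppose that the orbit of every nonzero $x\in C$ spans $X$. By (1), $\xi(ax)>0$ for all nonzero $x\in C$ and nonzero $\xi\in C^*$. So $a$ maps $C\setminus\{0\}$ into the interior of $C$, and the Perron–Frobenius theorem (F1) gives:
$$\text{the spectral radius of $a$ is a simple eigenvalue, with an eigenvector in $C$.}\tag{2}$$

**Lemma 1.** *A positive irrep $U$ has a pointed invariant cone $C_U$, with nonempty interior, such that every pointed invariant cone lies in $C_U$ or in $-C_U$. Every intertwiner $U\to U$ is a real scalar.*

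*Proof.* Let $C\subset U$ be a nonzero pointed invariant cone. It spans $U$, so $C^*$ is a cone of the same kind in the irrep $U^*$. Apply (2) in $U^*$. The leading eigenline $\mathbb R\xi$ does not depend on $C$, and $C^*$ contains $\xi$ or $-\xi$. Hence $C$ or $-C$ lies in
$$C_U=\{u:\xi(gu)\ge0\text{ for all }g\in G\}.$$
This cone is pointed, since $C_U\cap-C_U$ is an invariant subspace of $\ker\xi$. The transpose of an intertwiner preserves $\mathbb R\xi$. The intertwiner therefore has a real eigenvalue, and is scalar by Schur's lemma. ∎

**Lemma 2.** *A nonzero pointed invariant cone $D$ in an admissible representation $X$ contains a nonzero vector of some irreducible subrepresentation.*

*Proof.* Replace $X$ by an invariant subspace of least dimension that meets $D\setminus\{0\}$, and $D$ by its intersection with that subspace. The orbit of every nonzero vector of $D$ now spans $X$, so (2) applies. If $X=X_1\oplus X_2$ with invariant summands, the eigenvector in (2) lies in one summand, and the other must vanish. It thus suffices to show that $X$ is completely reducible. Only the Lie case needs an argument.

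Let $B$ be an abelian normal subgroup of the image of $G$ in $GL(X)$. By (F1), $B$ has a common eigenvector in $D$. The common eigenvectors of $B$ span a $G$-invariant subspace, which must be $X$. So $B$ is diagonalizable over $\mathbb R$.

Let $R$ be the image of the connected solvable radical of $G$. By Lie's theorem, $[R,R]$ is unipotent. If it were nontrivial, its last nontrivial derived subgroup would be both unipotent and diagonalizable, which is impossible. Hence $R$ is abelian, and so diagonalizable.

The identity component of $G$ preserves each of the finitely many joint eigenspaces of $R$. On each of them $R$ acts by scalars, and a Levi subalgebra acts completely reducibly by Weyl's theorem. So $X$ is completely reducible under the identity component. Averaging projections over the finitely many components gives the same for $G$. ∎

For a positive irrep $U$ and a dichotomy $y$, define two subsets of $U^P$:
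$$W_U=\{(\Phi r^1,\dots,\Phi r^P):\Phi\in\operatorname{Hom}_G(Y,U)\},\qquad C_U^y=y^1C_U\times\dots\times y^PC_U .$$
Put $m_U=\dim W_U=\dim\operatorname{Hom}_G(Y,U)$. This vanishes unless $U$ is a composition factor of $\pi$.

**Lemma 3.** *Let $\pi$ be admissible.*

*(a) If $W_U$ meets the interior of $C_U^y$ for some positive $U$, then $y$ is separable.*

*(b) If $y$ is separable, then $W_U\cap C_U^y\ne\{0\}$ for some positive $U$.*

*Proof.* (a) Choose $\Phi$ with every $y^\mu\Phi r^\mu$ in the interior of $C_U$, and choose $\xi$ in the interior of $C_U^*$. Then $y^\mu\xi(\Phi gr^\mu)=\xi(g\,y^\mu\Phi r^\mu)>0$. Any extension of $\xi\circ\Phi$ to $V$ is a separating readout.

(b) The cone
$$D=\{w\in Y^*:y^\mu w(gr^\mu)\ge0\text{ for all }g,\mu\}$$
is nonzero and invariant. It is pointed because the orbits span $Y$. Lemma 2 gives an irreducible $X\subseteq Y^*$ with $D\cap X\neq\{0\}$. Let $U=X^*$, and let $\Phi:Y\to U$ be evaluation, a nonzero intertwiner. The cone $(D\cap X)^*\subset U$ is nonzero, pointed and invariant, and contains every $y^\mu\Phi r^\mu$. By Lemma 1, either $\Phi$ or $-\Phi$ gives the required vector. ∎

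### 3.2 Relationship with Cover's Theorem

Points of $\mathbb R^m$ are in general position if any $m$ or fewer of them are linearly independent. For $P$ such points, Cover (1965) found the fraction of separable dichotomies to be
$$f(P,m)=2^{1-P}\sum_{k=0}^{m-1}\binom{P-1}{k}=2^{1-P}\sum_{j=1,3,5,\dots}\binom{P}{m-j}.$$

No formula based on general position alone can cover all groups. Both labels of a single timelike four-vector are realizable, and neither label of a spacelike one is. We therefore also consider random anchors, for which we need coordinates.

A basis of $V$ is **adapted** if:

- the matrices $\pi(g)$ are block upper triangular with irreducible diagonal blocks;
- equivalent diagonal blocks are equal;
- deleting the off-diagonal blocks maps $A$ into $A$.

Adapted bases always exist (F2). For completely reducible $\pi$, the usual block diagonal coordinates are adapted. The diagonal blocks give each composition factor $U$ coordinates, and hence a Euclidean structure.

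Let $v_k$ denote the conic intrinsic volumes (F3), and let $[t^k]$ extract a coefficient. For positive $U$, define
$$q_U(t)=\sum_kv_k(C_U^*)\,t^k,\qquad f_U(P,m)=2\sum_{j=1,3,5,\dots}[t^{m-j}]\,q_U(t)^P .$$
If $\dim U=1$, then $q_U(t)=(1+t)/2$ and $f_U=f$.

**Theorem 1.** *Let $\pi$ be admissible.*

*(a) Let the anchors be independent standard Gaussian vectors in an adapted basis. Then each $m_U$ is almost surely constant, and each dichotomy is separable with probability*
$$1-\prod_{U}\bigl(1-f_U(P,m_U)\bigr),\tag{3}$$
*where $U$ runs over the inequivalent positive composition factors of $\pi$. Thus (3) is the expected fraction of separable dichotomies. If $\pi$ is completely reducible, $m_U$ may be replaced in (3) by the multiplicity of $U$ in $\pi$.*

*(b) Let the anchors be arbitrary. Suppose that $U$ is a one-dimensional positive irrep, and that $m_{U'}=0$ for every other positive irrep $U'$. If the $P$ functionals $\Phi\mapsto\Phi r^\mu$ on $\operatorname{Hom}_G(Y,U)$ are in general position, the fraction of separable dichotomies is exactly $f(P,m_U)$.*

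*Proof.* (a) A tuple $(u^\mu)$ belongs to $W_U$ exactly when $\sum_\mu x_\mu u^\mu=0$ for all $x\in A^P$ with $\sum_\mu x_\mu r^\mu=0$. Fix a nonzero $\xi\in U^*$, so that $\xi A=U^*$. The annihilator of $W_U$ is then $\{(\xi x_\mu)_\mu:\sum_\mu x_\mu r^\mu=0\}$. Its dimension is the difference of the ranks of the maps
$$x\mapsto\Bigl(\sum_\mu x_\mu r^\mu,\ (\xi x_\mu)_\mu\Bigr)\qquad\text{and}\qquad x\mapsto\sum_\mu x_\mu r^\mu .$$
Both maps depend polynomially on the anchors, so $m_U$ is almost surely constant.

Next we find the joint law of the subspaces $W_U$. For each $U$ take an orthogonal map $Q_U$ of $U^P$, with blocks $Q_U^{\mu\nu}\in\operatorname{End}(U)$. Let $Q^{\mu\nu}\in\operatorname{End}(V)$ be block diagonal, with $Q_U^{\mu\nu}$ in every block of positive type $U$ and $\delta_{\mu\nu}$ times the identity in all other blocks. By Lemma 1 and (F2), $Q^{\mu\nu}\in A$.

The substitution $r^\mu\mapsto\sum_\nu Q^{\mu\nu}r^\nu$ is orthogonal on $V^P$, so it preserves the law of the anchors. It also preserves $Y$, since both it and its inverse have entries in $A$. Intertwiners commute with $A$, so it replaces each $W_U$ by $Q_UW_U$. Choosing the $Q_U$ independently from Haar measure shows that the $W_U$ are independent, uniformly distributed subspaces.

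By (F3), the intrinsic volumes of $(C_U^y)^*$ have generating polynomial $q_U^P$, and
$$\Pr\bigl[W_U\cap C_U^y\ne\{0\}\bigr]=f_U(P,m_U).$$
The probability of meeting the interior of $C_U^y$ is the same. To see this, approximate $C_U^y$ by cones whose nonzero vectors lie in its interior, and use the continuity of intrinsic volumes. Lemma 3 and independence now give (3).

Finally, let $\pi$ be completely reducible and let $U$ have multiplicity $n$. Every intertwiner on $Y$ extends to $V$, so $W_U$ is spanned by $n$ independent standard Gaussian vectors. Thus $m_U=\min(n,P\dim U)$. By (F3), $f_U(P,n)=1$ for $n\ge P\dim U$, which justifies the replacement.

(b) Identify $C_U$ with $[0,\infty)$. A nonzero $\Phi$ with all $y^\mu\Phi r^\mu\ge0$ vanishes on at most $m_U-1$ anchors. Their functionals are independent, so a small perturbation of $\Phi$ makes all the inequalities strict. By Lemma 3, the orbits and the $P$ functionals have the same separable dichotomies. Cover's theorem counts them. ∎

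**Remark:** If $G$ is compact, averaging a nonzero vector of $C_U$ shows that only the trivial irrep is positive. The functionals in (b) can then be identified with the centroids of the orbits. If these are in general position in the fixed subspace, of dimension $N_0$, then $m_U=\min(P,N_0)$ and the fraction is $f(P,N_0)$. This is Theorem 1 of Farrell et al. (2022).

**Remark:** A bias term is handled by adding a trivial summand to $\pi$ and a coordinate equal to $1$ to each anchor. Lemma 3 and part (b) then apply to the enlarged representation.

### 3.3 VC dimension

For compact groups, anchors in general position realize the most dichotomies. Without compactness, special anchors can do far better, so the VC dimension needs a separate argument.

Call $\pi$ **algebraic** if $\pi(G)$ has finite index in a subgroup of $GL(V)$ defined by polynomial equations. This covers the tensor and polynomial representations of the Euclidean, Galilean, Poincaré and affine groups. Define
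$$N_+=\max\{n:\ \pi\text{ has a subquotient }U_1\oplus\dots\oplus U_n\text{ with every }U_i\text{ a positive irrep}\}.$$
For completely reducible $\pi$, this is the number of positive summands. For compact $G$, it is $N_0$.

**Theorem 2.** *Let $\pi$ be completely reducible or algebraic. Then $N_{VC}^\pi=N_+$, and for every choice of $P$ anchors the fraction of separable dichotomies is at most $f(P,N_+)$. If $N_+$ is achieved by copies of a single irrep, this bound is attained for every $P$.*

The algebraic case rests on two lemmas, proved in Appendices A.2 and A.3. Write $\pi(G)=L\ltimes\exp\mathfrak n$, with compact subgroup $K\subseteq L$, as in (F4). Since $\pi(G)$ normalizes $\mathfrak n$, the span $I=A\mathfrak n$ is a two-sided ideal of $A$ with $I^\ell=A\mathfrak n^\ell$. It is nilpotent by Engel's theorem.

Let $X_1,\dots,X_d$ be a basis of $\mathfrak n$ that is orthonormal for a $K$-invariant inner product. The Laplacian
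$$\Delta=X_1^2+\dots+X_d^2\in I^2$$
commutes with $K$. The first lemma says that it detects the leading term of a nonnegative output.

**Lemma 4.** *If $\phi\in A^*$ is nonzero and nonnegative on $\pi(G)$, there is an integer $k\ge0$ with $\phi(I^{2k+1})=0$ and $\phi(a\Delta^k)>0$.*

Different readouts and anchors give different values of $k$. The second lemma aligns them without losing rank.

**Lemma 5.** *For each $y\in\{\pm1\}^P$ and $\mu\in[P]$, let $b_{y\mu}$ be a real number with $y^\mu b_{y\mu}>0$, and let $k_{y\mu}\ge0$ be an integer. There are a set $\mathcal R$ of $P$ dichotomies and integers $i_y,j_\mu\ge0$ such that $i_y+j_\mu\ge k_{y\mu}$ for all $y\in\mathcal R$ and $\mu\in[P]$, and such that the matrix*
$$B=\bigl(b_{y\mu}\,\mathbf 1[i_y+j_\mu=k_{y\mu}]\bigr)_{y\in\mathcal R,\ \mu\in[P]}$$
*is invertible.*

*Proof of Theorem 2.* For each positive $U$, fix a nonzero $u_U\in C_U$ and an interior point $\xi_U$ of $C_U^*$.

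**Lower bounds.** Let $Z/Z'=U_1\oplus\dots\oplus U_{N_+}$. Take as anchors lifts to $Z$ of the vectors $u_{U_i}$, one in each summand. The functional $(y^i\xi_{U_i})_i$, pulled back to $Z$ and extended to $V$, realizes $y$. So $N_{VC}^\pi\ge N_+$.

If all $U_i$ equal $U$, take instead lifts of $z^\mu\otimes u_U$, with $z^1,\dots,z^P\in\mathbb R^{N_+}$ in general position. The readout $b\otimes\xi_U$ outputs $(b\cdot z^\mu)\,\xi_U(gu_U)$. These readouts realize a fraction $f(P,N_+)$ of the dichotomies.

**Upper bound, completely reducible case.** Let $p_i:V\to U_i$ be the projections onto the $N_+$ positive summands, with equivalent irreps identified. If $P>N_+$, some $c\neq0$ satisfies $\sum_\mu c_\mu\xi_{U_i}(p_ir^\mu)=0$ for all $i$. Discard the anchors with $c_\mu=0$, and put $y^\mu=\operatorname{sign}c_\mu$.

If $y$ were separable, Lemma 3(b) would give an intertwiner $\Phi$ with $\sum_\mu c_\mu\xi_U(\Phi r^\mu)>0$. But $\Phi$ extends to $V$, and by Lemma 1 the extension is a linear combination of those $p_i$ with $U_i=U$. The sum is therefore zero, a contradiction.

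**Upper bound, algebraic case.** Suppose readouts $w_y$ shatter $P$ anchors. Averaging each anchor over $K$ preserves all the strict inequalities, so we may assume that the anchors are fixed by $K$. Lemma 4, applied to $x\mapsto y^\mu w_y(xr^\mu)$, gives integers $k_{y\mu}$ such that
$$w_y(I^{2k_{y\mu}+1}r^\mu)=0,\qquad b_{y\mu}:=w_y(a\Delta^{k_{y\mu}}r^\mu)\ \text{ has sign }y^\mu .$$
Take $\mathcal R,i_y,j_\mu$ from Lemma 5, and set
$$\tilde r^\mu=\Delta^{j_\mu}r^\mu,\qquad \tilde w_y=w_y\circ a\Delta^{i_y},\qquad Z=\sum_\mu A\tilde r^\mu .$$
Because $i_y+j_\mu\ge k_{y\mu}$, each $\tilde w_y$ vanishes on $IZ$, and $\tilde w_y(\tilde r^\mu)=B_{y\mu}$. Since $B$ is invertible, the $\tilde r^\mu$ give $P$ linearly independent $K$-fixed vectors in $Z/IZ$.

The group $\exp\mathfrak n$ acts trivially on $Z/IZ$. As $L$ is closed under transposition, $Z/IZ$ is $L$-isomorphic to $Z\cap(IZ)^\perp$ and is a direct sum of irreps. Let $U$ be a summand containing a $K$-fixed vector $v\ne0$. For $l=kp\in L$ as in (F4),
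$$\langle v,lv\rangle=\langle v,pv\rangle>0 .$$
So $v$ lies in the invariant cone $\{u\in U:\langle v,lu\rangle\ge0\text{ for all }l\in L\}$, which is pointed by irreducibility. Hence $U$ is positive, and its $K$-fixed subspace $U^K$ lies in $C_U\cup-C_U$. Then $U^K\setminus\{0\}$ is disconnected, so $\dim U^K=1$. It follows that $Z/IZ$ has at least $P$ positive summands, and $P\le N_+$.

**Counting.** The last step is a form of Sauer's lemma for families closed under negation (compare Gärtner & Welzl, 1994). Let $\mathcal F=-\mathcal F$ be the set of separable dichotomies, and put $n=N_+$. The functions $h$ on $\mathcal F$ with $h(-y)=(-1)^{n+1}h(y)$ form a space of dimension $|\mathcal F|/2$. This space is spanned by the squarefree monomials whose degree has the parity of $n+1$.

On any set $J$ of $n+1$ indices some sign pattern $\sigma$ is missing, so $\prod_{\mu\in J}(1+\sigma^\mu y^\mu)$ vanishes on $\mathcal F$. Its even and odd parts vanish separately. This expresses $\prod_{\mu\in J}y^\mu$ through monomials of lower degree and the same parity. Repeating the reduction leaves only the degrees $n-1,n-3,\dots$. Therefore
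$$|\mathcal F|\le2\sum_{j=1,3,\dots}\binom P{n-j}=2^Pf(P,n).\qquad∎$$

## 4 Example Applications

### 4.1 The Lorentz group

Let $SO^+(1,3)$ act on $n_0$ scalars and $n_1$ four-vectors. A spacelike vector lies in the same orbit as its negative, so the maximal cone of the four-vector irrep $U$ is the light cone. This cone is self-dual, and (F3) gives
$$q_U(t)=c\,(1+t^4)+\tfrac14(t+t^3)+(\tfrac12-2c)\,t^2,$$
where $c\approx0.0908$ is the fraction of the unit sphere inside it. For Gaussian anchors, the expected fraction of separable dichotomies is
$$1-\bigl(1-f(P,n_0)\bigr)\bigl(1-f_U(P,n_1)\bigr).$$
The VC dimension is $n_0+n_1$, whereas the fixed subspace has dimension $n_0$.

### 4.2 Scalings

Let $\lambda>0$ multiply $n_j$ of the features by $\lambda^j$, for finitely many distinct exponents $j$. Every summand is positive. The expected fraction for Gaussian anchors is $1-\prod_j(1-f(P,n_j))$, and the VC dimension is the full dimension $\sum_jn_j$.

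### 4.3 Translations acting on image moments

Record the moments of a signed planar image up to order $n$ in each coordinate. Their exponential generating function lies in $V=\mathbb R[s_1,s_2]/(s_1^{n+1},s_2^{n+1})$. Translation by $(t_1,t_2)$ multiplies it by $e^{t_1s_1+t_2s_2}$. This representation is algebraic, all its composition factors are trivial, and its fixed subspace is one-dimensional.

If all anchors have nonzero constant term, then $Y=V$, and Theorem 1(b) gives the fraction $f(P,1)$.

However, $N_+=n+1$. The $n+1$ monomials of degree $n$, taken modulo higher degrees, span a trivial subquotient. Conversely, a trivial subquotient $Z/Z'$ has dimension at most $\dim(Z/s_1Z)=\dim\ker(s_1|_Z)\le n+1$. By Theorem 2, the best anchors achieve exactly $f(P,n+1)$.

## 5 G-Equivariant Neural Networks

An equivariant layer with $n$ channels carries a representation $\pi=\rho^{\oplus n}$. We fix $\rho$ and let $n\to\infty$ with $P/n\to\alpha>0$. Put $\delta_U=q_U'(1)$, the statistical dimension of $C_U^*$.

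**Corollary 1.** *Let $\rho$ be completely reducible with multiplicities $n_U$. Take Gaussian anchors as in Theorem 1(a), using the same adapted basis in every channel. The fraction of separable dichotomies tends in probability to $1$ for $\alpha<\alpha_c$ and to $0$ for $\alpha>\alpha_c$, where*
$$\alpha_c=\max_{U\text{ positive}}\ n_U/\delta_U .$$

*Proof.* Let $\Sigma$ be a sum of $P$ independent variables with generating function $q_U$, and hence with mean $\delta_U$ each. By definition,
$$f_U(P,m)+f_U(P,m+1)=2\Pr[\Sigma\le m].$$
Both terms on the left lie in $[0,1]$. By the law of large numbers, $f_U(P,nn_U)$ tends to $1$ if $\alpha\delta_U<n_U$ and to $0$ if $\alpha\delta_U>n_U$. Now apply (3) and Markov's inequality. ∎

A scalar channel therefore supports two random objects, and a four-vector channel supports half an object. Different types combine through a maximum. For the best anchors they add.

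**Corollary 2.** *Let $\rho$ be completely reducible or algebraic. The largest fraction of separable dichotomies, over all anchors, tends to $1$ for $\alpha<2N_+(\rho)$ and to $0$ for $\alpha>2N_+(\rho)$.*

*Proof.* A subquotient of $V_1\oplus V_2$ is an extension of a subquotient of $V_2$ by one of $V_1$. Hence $N_+$ is additive over direct sums. Put $m=N_+(\rho)$. Theorem 2 bounds the fraction by $f(P,nm)$, which settles the case $m=0$.

For $m>0$, take a subquotient $U_1\oplus\dots\oplus U_m$ of $\rho$ with positive summands. Split the anchors evenly into $m$ groups, and place group $i$ in $U_i^{\oplus n}$ as in the proof of Theorem 2. This gives a fraction of at least $f(\lceil P/m\rceil,n)^m$. Both bounds have their threshold at $\alpha=2m$. ∎

The fixed subspace can also overstate the capacity for random anchors. Let each channel hold an affine function $r_i$ on the plane, acted on by $SE(2)$, with standard Gaussian coefficients in the adapted basis $1,x_1,x_2$. The only positive composition factor is trivial, and the fixed subspace has dimension $n$.

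The invariant functionals on $Y$ are $r\mapsto\sum_ib_ir_i(0)$, where $\sum_ib_i\nabla r_i^\mu=0$ for all $\mu$. Indeed, averaging over rotations gives this form, and translation invariance gives the $2P$ constraints. The constant terms are independent of the gradients, so $m_U=\min(P,\max(n-2P,0))$. The expected fraction is $f(P,\max(n-2P,0))$, and the threshold is $\alpha=2/5$ instead of $2$.

## 6 Discussion and Conclusion

A linear readout classifies consistently as soon as the sign of its output is invariant. For compact groups this allows no more dichotomies than invariance of the output itself. For non-compact groups it allows more, and the gain is measured by the irreps that preserve cones. When the representation does not split, quotients of the span of the orbits govern random data, while subquotients of the whole representation govern the best data.

The results have three limits. Formula (3) concerns Gaussian anchors in an adapted basis, and it can depend on that basis when a positive irrep has dimension above one. Both theorems fail for some representations of free groups (Appendix A.4). Finally, we have not determined whether Theorem 2 holds for representations of connected Lie groups that are neither algebraic nor completely reducible.

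## A Appendix

### A.1 Standard results

**(F1) Perron–Frobenius theory** (Berman & Plemmons, 1994, Ch. 1). A linear map that sends a nonzero pointed cone into itself has an eigenvector in the cone. Intersecting repeatedly with eigenspaces gives a common eigenvector in the cone for any commuting family of such maps. If a map sends all nonzero vectors of the cone into its interior, its spectral radius is an algebraically simple eigenvalue, with an eigenvector in the cone.

**(F2) Wedderburn's theorems.** We have $A=A_s\oplus\operatorname{rad}A$ for a semisimple subalgebra $A_s$. This subalgebra is the product, over the inequivalent composition factors $U$, of the algebras of all maps of $U$ that commute with $\operatorname{End}_G(U)$. Choosing $A_s$-invariant complements along a composition series gives an adapted basis. In any adapted basis, the block diagonal elements of $A$ form such a product. When $\operatorname{End}_G(U)=\mathbb R$, the factor for $U$ is all of $\operatorname{End}(U)$.

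**(F3) Conic intrinsic volumes** (Amelunxen et al., 2014, §5). For a polyhedral cone $C\subseteq\mathbb R^n$, $v_k(C)$ is the probability that the projection onto $C$ of a standard Gaussian vector lies in the relative interior of a $k$-dimensional face. These numbers extend continuously to all cones, sum to one, and are orthogonally invariant. They satisfy $v_k(C^*)=v_{n-k}(C)$, and their generating polynomials multiply under products of cones.

If $C$ is not a subspace, the even-indexed and odd-indexed volumes each sum to $1/2$. In that case, a uniformly random $m$-dimensional subspace meets $C\setminus\{0\}$ with probability $2\sum_{j=1,3,\dots}v_{m-j}(C^*)$.

**(F4) Real algebraic groups** (Mostow, 1955; 1956). A real algebraic subgroup of $GL(V)$ has the form $L\ltimes\exp\mathfrak n$, where $\mathfrak n$ is a Lie algebra of nilpotent matrices normalized by the group. For a suitable inner product, $L$ is closed under transposition. Every element of $L$ is $kp$, with $k$ in the compact group $K=L\cap O(V)$ and $p$ a positive definite element of the identity component of $L$. Subgroups of finite index contain the identity component, so they inherit this description.

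**(F5) Two combinatorial theorems.** If closed sets $E_\mu\subseteq\{x_\mu>0\}$, $\mu\in[P]$, cover the probability simplex in $\mathbb R^P$, they have a common point (Knaster et al., 1929).

For a square array of nonnegative integers $k_{y\mu}$, let $\tau$ be the largest weight of a perfect matching. Egerváry's theorem gives nonnegative integers with $i_y+j_\mu\ge k_{y\mu}$ and $\sum_yi_y+\sum_\mu j_\mu=\tau$ (Schrijver, 2003, Ch. 17).

### A.2 Proof of Lemma 4

Let $\ell$ be the largest integer with $\phi(I^\ell)\neq0$, where $I^0=A$. If $\ell=0$, take $k=0$ and use (1). Otherwise fix $g\in S$ and put $\psi(x)=\phi(\pi(g)x)$. For $s>0$ and $h=(h_1,\dots,h_\ell)\in(\mathbb R^d)^\ell$, define
$$H_s(h)=\psi\Bigl(\prod_{i=1}^\ell\exp\bigl(\tfrac12s^2\Delta+s\,h_i\cdot X\bigr)\Bigr).$$
Here $h_i\cdot X=\sum_ph_{ip}X_p$, and products are taken in increasing order of the index.

Let $z_{ij}$ be independent standard Gaussian vectors in $\mathbb R^d$, and set
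$$\gamma_n=\prod_{i=1}^\ell\prod_{j=1}^n\exp\Bigl(\frac{s\,z_{ij}\cdot X}{\sqrt n}\Bigr)\in\pi(G),\qquad \Lambda_n(h)=\exp\Bigl(\sum_{i,j}\frac{h_i\cdot z_{ij}}{\sqrt n}\Bigr).$$
Taylor expansion gives
$$\mathbb E\exp\Bigl(\frac{s\,z_{ij}\cdot X+h_i\cdot z_{ij}}{\sqrt n}\Bigr)=1+\frac1n\Bigl(\tfrac12s^2\Delta+s\,h_i\cdot X+\tfrac12|h_i|^2\Bigr)+O(n^{-2}).$$
By independence, $\mathbb E[\psi(\gamma_n)\Lambda_n(h)]\to e^{|h|^2/2}H_s(h)$ as $n\to\infty$. We have $\psi(\gamma_n)\ge0$ and $\Lambda_n(h)^2=\Lambda_n(2h)$. So $H_s\ge0$, and the Cauchy–Schwarz inequality yields
$$H_s(h)^2\le e^{|h|^2}H_s(0)\,H_s(2h).\tag{4}$$

Since $\psi$ vanishes on $I^{\ell+1}$, $H_s(h)$ is a polynomial in $s$ of degree at most $\ell$. Let $H(h)$ be its coefficient of $s^\ell$. Letting $s\to\infty$ shows that $H$ is nonnegative and also satisfies (4).

The coefficient of $h_{1p_1}\cdots h_{\ell p_\ell}$ in the polynomial $H$ is $\psi(X_{p_1}\cdots X_{p_\ell})$. So if $H(0)=0$, then $H\equiv0$ by (4), and $\psi(\mathfrak n^\ell)=0$. This cannot happen for every $g\in S$, because $\phi(A\mathfrak n^\ell)\ne0$. Hence $H(0)\ge0$ for every $g\in S$, with strict inequality for at least one.

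Finally, $H(0)$ is the coefficient of $s^\ell$ in $\psi(\exp(\ell s^2\Delta/2))$. It vanishes for odd $\ell$, so $\ell=2k$ is even. It then equals $(k^k/k!)\,\phi(\pi(g)\Delta^k)$. Summing over $g\in S$ gives $\phi(a\Delta^k)>0$. ∎

### A.3 Proof of Lemma 5

Fix $T>1$. For $x$ in the probability simplex, define the $2^P\times P$ matrix
$$M(x)_{y\mu}=\frac{b_{y\mu}T^{k_{y\mu}}x_\mu}{\sum_\nu|b_{y\nu}|T^{k_{y\nu}}x_\nu}.$$
It is continuous in $x$, and its rows have unit $\ell_1$ norm. For $c\in\mathbb R^P$, a row $y$ matching the signs of $c$ shows that
$$\|M(x)c\|_\infty\ge\min_\mu|c_\mu|.\tag{5}$$
Consider the closed sets
$$E_\mu=\{x:\ |c_\mu|\le2P^2\|M(x)c\|_\infty\text{ for all }c\in\mathbb R^P\}.$$
If $x_\mu=0$, column $\mu$ vanishes, so $x\notin E_\mu$.

These sets cover the simplex. Otherwise, for some $x$ and every $\mu$, there is a vector $c^{(\mu)}$ with $c^{(\mu)}_\mu=1$ and $\|M(x)c^{(\mu)}\|_\infty<1/(2P^2)$. Put $c=\sum_\mu t_\mu c^{(\mu)}$, with the $t_\mu$ independent and uniform on $[-2P,2P]$. Then $\|M(x)c\|_\infty<1$ always. Conditioning on the other coefficients gives $\Pr[|c_\mu|<1]\le1/(2P)$ for each $\mu$. So some outcome has $\min_\mu|c_\mu|\ge1$, contradicting (5).

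By (F5), the sets $E_\mu$ have a common point $x(T)$, and all its coordinates are positive. The matrices $M_T=M(x(T))$ are bounded and satisfy $\|c\|_\infty\le2P^2\|M_Tc\|_\infty$. Along some sequence $T\to\infty$ they therefore converge to a matrix of rank $P$. Choose $P$ rows $\mathcal R$ on which this limit is invertible.

For large $T$ in the sequence, the corresponding square submatrix of $M_T$ has determinant at least some fixed $\varepsilon>0$ in absolute value. The permanent of its absolute values is at most $1$, since its rows have unit $\ell_1$ norm. The ratio of these two quantities is unchanged by positive scalings of rows and columns. Hence
$$\bigl|\det(b_{y\mu}T^{k_{y\mu}})_{y\in\mathcal R}\bigr|\ \ge\ \varepsilon\operatorname{per}\bigl(|b_{y\mu}|T^{k_{y\mu}}\bigr)_{y\in\mathcal R}\ \ge\ \varepsilon' T^\tau,$$
where $\varepsilon'>0$ and $\tau$ is the largest weight of a perfect matching in $(k_{y\mu})_{y\in\mathcal R}$.

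The determinant is a polynomial in $T$ of degree at most $\tau$, so its coefficient of $T^\tau$ is nonzero. Take $i_y,j_\mu$ from Egerváry's theorem (F5). A perfect matching has weight $\tau$ exactly when $i_y+j_\mu=k_{y\mu}$ on all its entries. The coefficient of $T^\tau$ is therefore $\det B$. ∎

### A.4 A free group for which both formulas fail

Use coordinates $(t,x_1,x_2,s)$ on $V=\mathbb R^4$, and fix $\sigma=\pm1$. Let $g_1$ apply a boost of rapidity $\theta$ to $(t,x_1)$, fix $x_2$, and multiply $s$ by $\sigma$. Let $g_2$ be the same map with $x_1$ and $x_2$ exchanged, conjugated by the shear $t\mapsto t+s$. These two matrices define a representation of the free group on two generators.

As $\theta\to\infty$, the maps $2e^{-\theta}g_1^{\pm1}$ and $2e^{-\theta}g_2^{\pm1}$ converge to the rank-one maps
$$v\mapsto(t\pm x_1)\,(1,\pm1,0,0),\qquad v\mapsto(t-s\pm x_2)\,(1,0,\pm1,0).$$
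Each of the four functionals is positive at $e=(1,0,0,0)$. It is also positive at all four image vectors except the one belonging to the inverse generator.

Fix small conical neighborhoods of these five vectors. For large $\theta$, each of $g_1^{\pm1},g_2^{\pm1}$ maps every neighborhood except that of its inverse into its own. Induction on reduced words shows that $t>0$ on the orbit of every point near $e$.

The subspace $U=\{s=0\}$ is irreducible, since the two boosts are symmetric matrices with no common eigenvector. An invariant complement of $U$ would lie in the $\sigma$-eigenspaces of both $g_1$ and $g_2$. These lie in $\{t=0\}$ and $\{t=s\}$, so they intersect inside $U$. Thus $U$ is the only nonzero proper invariant subspace.

For $\sigma=-1$, the only irreducible quotient of $V$ is not positive. For $P\ge4$ Gaussian anchors we have $Y=V$, so (3) equals zero. Yet with positive probability all anchors are near $e$, and then the constant dichotomies are separable.

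For $\sigma=1$, the dual representation $V^*$ has $N_+=1$. Yet its two anchors $t$ and $s$ are shattered by the four readouts $\pm(1,0,0,\pm\varepsilon)$ for small $\varepsilon>0$.
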